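\documentclass[a4paper,12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\begin{document}

\title{The stopped clock model with informative failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stopped clock model of Ferreira and Ferreira, a lost observation is filled in with the most recent recorded one, and runs of losses are shorter than $\kappa$. The losses are independent of the data, so the marginal distribution is preserved. We let them depend on the past, the present and the next $\ell$ observations, and determine how much of the tail they can remove. For i.i.d.\ data, the largest factor by which the tail index can be multiplied is the spectral radius of an explicit matrix. It is $1$ for $\ell=0$ and $4\cos^2(\pi/(\kappa+2))$ for $\ell=1$. For each $\ell\geq1$ its supremum over $\kappa$ is finite and equals $(\ell+1)^{\ell+1}/\ell^\ell$. We also find the sharp bound for i.i.d.\ data when the runs of losses are unbounded but have a doubly exponential tail. For data with Gaussian dependence and a spectral density, we obtain a variational formula for the factor and a Szeg\H{o} type formula for its limit in $\kappa$. Finally, for i.i.d.\ data, the extremal index of the model is at least $1/\kappa$ if it exists and $\ell=0$, but it can be zero with $\ell=1$, $\kappa=2$ and strong-mixing losses.
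\end{abstract}

\noindent\textbf{keywords:} extreme values; informative failures; tail index; look-ahead; Gaussian sequences; extremal index.

\section{Introduction}\label{sintro}

Consider a base sequence $\{X_n\}_{n\in\mathbb Z}$ and a $\{0,1\}$-valued sequence $\{U_n\}_{n\in\mathbb Z}$, which we call the \emph{clock}. The value $X_n$ is recorded when $U_n=1$ and lost otherwise. The stopped clock model (Ferreira and Ferreira, \cite{FF} 2020) is
\begin{equation}\label{Yn}
Y_n=X_{N_n},\qquad N_n=\max\{j\leq n:\ U_j=1\}.
\end{equation}

In \cite{FF} the clock is independent of the base sequence, as in related work on extremes with failures (Hall and H\"usler, \cite{HH} 2006; Ferreira \emph{et al.}, \cite{FMT} 2019). Then $Y_n$ and $X_n$ have the same distribution, and this identity underlies the study of the extremal index and of tail dependence in \cite{FF}. However, a value may be lost precisely because it is large, for instance when a quality control step compares it with its neighbours and rejects it. We ask how much of the tail must survive when independence is dropped. Our hypotheses are the following.

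\begin{enumerate}
\item[(H1)] The pair sequence $\{(X_n,U_n)\}$ is stationary, and $X_n$ has the standard Fr\'echet distribution function $F(x)=e^{-1/x}$, $x>0$.
\item[(H2)] The clock has \emph{look-ahead} $\ell\in\{0,1,\dots\}$. That is, $U_n$ is $\mathcal F_{n+\ell}$-measurable, where $\mathcal F_n$ is generated by $\{X_j\}_{j\leq n}$ and by a fixed $\sigma$-algebra independent of the whole base sequence.
\item[(H3)] With $q_k=P(U_1=\dots=U_k=0)$, we have $q_\kappa=0$ for a given integer $\kappa\geq2$.
\end{enumerate}

We write $\mathcal C(\kappa,\ell)$ for the class of these clocks. Hypothesis (H3) is taken from \cite{FF}, and (H2) replaces independence, so the clocks of \cite{FF} belong to $\mathcal C(\kappa,0)$. A device that may wait $\ell$ instants before validating a reading has look-ahead $\ell$. Its memory is unrestricted and it may randomize.

We measure the tail by the \emph{tail index}
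\[
\alpha_Y=\liminf_{x\to\infty}\frac{-\log P(Y_0>x)}{\log x}=\sup\{a\geq0:\ E(Y_0^a)<\infty\}.
\]
The base sequence has tail index one, so $\alpha_Y$ is the factor by which the clock multiplies it. We put $\overline F=1-F$, use $\vee$ and $\wedge$ for maximum and minimum, and write $\asymp$ when a ratio stays between two positive constants for large arguments.

\begin{ex}\label{ex1}
Let $\{X_n\}$ be i.i.d.\ and reject the local peaks: $U_n=1$ if and only if $X_n\leq X_{n-1}\vee X_{n+1}$. This clock is in $\mathcal C(2,1)$. A high value is recorded only next to another one, and $P(Y_0>x)\asymp x^{-2}$. More generally, recording the least value of every window of length $\kappa$ gives a clock in $\mathcal C(\kappa,\kappa-1)$ with $P(Y_0>x)\asymp x^{-\kappa}$.
\end{ex}

The example might suggest that the largest tail index for i.i.d.\ data is $\kappa\wedge(\ell+1)$. In Section \ref{stail} we show that it is the spectral radius $\gamma(\kappa,\ell)$ of the matrix
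\begin{equation}\label{M}
M=\left(\mathbf 1_{\{j\leq i+\ell\}}\right)_{1\leq i,j\leq\kappa},
\end{equation}
by proving a lower bound on the tail and constructing a clock that attains it up to a constant. For $\ell=1$ and $\kappa=2,3,4,\dots$ the values are $2,\ (3+\sqrt5)/2,\ 3,\dots$, with limit $4$. Thus one instant of look-ahead can turn i.i.d.\ standard Fr\'echet data into a record with finite variance. It cannot give a finite fourth moment, however large $\kappa$ is.

The closest work we know is in optimal stopping. Rules with look-ahead have been studied for maximizing an expected reward (Boshuizen, \cite{Bos} 1989; Marshall \emph{et al.}, \cite{MMZ} 2020). For minimization, full foresight can be better than no foresight by an unbounded factor, already for two i.i.d.\ variables (Livanos and Mehta, \cite{LM} 2024). This corresponds to $\gamma(2,0)=1<2=\gamma(2,1)$. With unlimited foresight our problem reduces to the tail of $X_1\wedge\dots\wedge X_\kappa$, which is well understood under Gaussian dependence (Hashorva and Novikov, \cite{HN} 2026, and references therein). We know of no earlier determination of the tail index for intermediate look-ahead. The constants that arise are familiar in other subjects, and we indicate this where they appear.

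Section \ref{sruns} determines how far (H3) can be relaxed for i.i.d.\ data. Section \ref{sgauss} treats base sequences with Gaussian dependence. Section \ref{sei} returns to i.i.d.\ data and deals with the extremal index and the tail dependence coefficients.

\section{The tail index of $\{Y_n\}$}\label{stail}

The variables $V_n=-\log\overline F(X_n)$ are standard exponential. Put
\[
r(t)=P(U_0=1,\ V_0>t).
\]
If $Y_0>x$, then either the last $k$ values were lost or one of them was recorded and exceeds $x$. Hence, for any base sequence and any $k\geq1$,
\begin{equation}\label{sandwich}
r(t)\leq P(Y_0>x)\leq k\,r(t)+q_k,\qquad t=-\log\overline F(x).
\end{equation}
Here $e^{t}\sim x$ as $x\to\infty$. Under (H3) we may take $k=\kappa$, so $P(Y_0>x)$ and $r(t)$ differ by a factor of at most $\kappa$. In particular $\alpha_Y\geq1$.

In this section and the next, $\{X_n\}$ is i.i.d. The case $\ell=0$ is simple. Let $k$ be the least integer with $q_k=0$, and set $q_0=1$. The event $\{U_1=\dots=U_{k-1}=0\}$ is independent of $V_k$ and almost surely forces $U_k=1$. Therefore
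\begin{equation}\label{lzero}
r(t)\geq q_{k-1}e^{-t},\qquad q_{k-1}>0,
\end{equation}
and $\alpha_Y=1=\gamma(\kappa,0)$. With look-ahead, the clock can inspect a value before it becomes obliged to record it, and this argument fails. We use instead an inequality that links several different levels.

\begin{pro}\label{plevels}
Suppose that $\{X_n\}$ is i.i.d.\ and that (H1) and (H2) hold. For all $k\geq1$ and $t_1,\dots,t_k>0$,
\begin{equation}\label{levels}
q_k\exp\Bigg(\sum_{j=1}^{k}t_j\Bigg)+\sum_{i=1}^k r(t_i)\exp\Bigg(\sum_{j=1}^{(i+\ell)\wedge k}t_j\Bigg)\geq1.
\end{equation}
\end{pro}

\begin{proof}
The event $A=\{V_j>t_j,\ 1\leq j\leq k\}$ is contained in the union of $\{U_1=\dots=U_k=0\}$ and the events
\[
\{U_i=1,\ V_i>t_i\}\cap\{V_j>t_j,\ i+\ell<j\leq k\},\qquad 1\leq i\leq k.
\]
In each intersection the first event is in $\mathcal F_{i+\ell}$ and the second is independent of $\mathcal F_{i+\ell}$. Thus
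\[
P(A)\leq q_k+\sum_{i=1}^k r(t_i)\exp\Bigg(-\sum_{i+\ell<j\leq k}t_j\Bigg).
\]
Divide by $P(A)=\exp(-t_1-\dots-t_k)$.
\end{proof}

\begin{pro}\label{pmain}
Let $\{X_n\}$ be i.i.d., let $\kappa\geq2$ and $\ell\geq1$, and write $\gamma=\gamma(\kappa,\ell)$.
\begin{itemize}
\item[(i)] Every clock in $\mathcal C(\kappa,\ell)$ satisfies
\[
\limsup_{x\to\infty}x^{\gamma}P(Y_0>x)\geq1/\kappa.
\]
In particular, $E(Y_0^\gamma)=\infty$ and $\alpha_Y\leq\gamma$.
\item[(ii)] For every $\alpha\in[1,\gamma]$ and $\epsilon>0$ there is a clock in $\mathcal C(\kappa,\ell)$ with $P(U_0=0)\leq\epsilon$ and $P(Y_0>x)\asymp x^{-\alpha}$. Moreover, $U_n$ can be taken to be a function of $X_{n-\kappa+1},\dots,X_{n+\ell}$.
\end{itemize}
\end{pro}

\begin{proof}
The matrix (\ref{M}) is irreducible, because $M_{i,i+1}=1$ and $M_{\kappa,1}=1$. By the Perron--Frobenius theorem there are $a_1,\dots,a_\kappa>0$ with
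\begin{equation}\label{perron}
\sum_{j=1}^{(i+\ell)\wedge\kappa}a_j=\gamma a_i,\qquad 1\leq i\leq\kappa.
\end{equation}
Take $k=\kappa$ and $t_i=sa_i$ in (\ref{levels}). This gives $\sum_{i=1}^\kappa r(sa_i)e^{\gamma sa_i}\geq1$ for every $s>0$. Hence $\limsup_{t\to\infty}e^{\gamma t}r(t)\geq1/\kappa$, and (i) follows from (\ref{sandwich}).

For (ii), define
\[
A_{n,i}=\left\{\frac{V_n}{a_i}\leq\frac{V_{n-i+j}}{a_j}\ \text{ for all }\ 1\leq j\leq(i+\ell)\wedge\kappa\right\},\qquad 1\leq i\leq\kappa.
\]
Choose $c>0$ with $e^{-c}\leq\epsilon$, and let $U_n$ be the indicator of
\[
\bigcup_{i=1}^\kappa A_{n,i}\ \cup\ \{V_n\leq c\}\ \cup\ \{V_{n-1}\geq(\alpha-1)V_n\}.
\]
It depends only on the stated variables, and $P(U_0=0)\leq\epsilon$. If $i$ minimizes $V_i/a_i$ over $1\leq i\leq\kappa$, then $A_{i,i}$ occurs and $U_i=1$. So (H3) holds.

On $A_{0,i}\cap\{V_0>t\}$ we have $V_{j-i}>ta_j/a_i$ for all $1\leq j\leq(i+\ell)\wedge\kappa$. By (\ref{perron}), this has probability $e^{-\gamma t}$. Also $P(V_0>t,\ V_{-1}\geq(\alpha-1)V_0)=e^{-\alpha t}/\alpha$. For $t>c$ we obtain
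\[
e^{-\alpha t}/\alpha\leq r(t)\leq\kappa e^{-\gamma t}+e^{-\alpha t}/\alpha,
\]
and (\ref{sandwich}) completes the proof.
\end{proof}

The possible values of $\alpha_Y$ thus form the interval $[1,\gamma(\kappa,\ell)]$. The interval stays the same if we require the clock to be finitely dependent and the proportion of failures to be small.

To evaluate $\gamma(\kappa,\ell)$, put
\[
G(b)=\frac{b^{\ell+1}}{b-1},\qquad b>1,
\]
so that
\begin{equation}\label{geom}
\sum_{j=1}^{i+\ell}b^j<G(b)\,b^i.
\end{equation}
The function $G$ is strictly decreasing as long as $\ell b\leq\ell+1$. For $\ell\geq1$ its minimum is
\[
c_\ell=G(1+1/\ell)=\frac{(\ell+1)^{\ell+1}}{\ell^\ell}.
\]

The next two propositions are deterministic and essentially known. Inequalities like (\ref{rec}) and the constant $c_\ell$ occur in the problem of searching on rays (Gal, \cite{Gal} 1980). The polynomials $I_m$ are those of the local lemma for powers of a path (Shearer, \cite{She} 1985; see also Liggett \emph{et al.}, \cite{LSS} 1997). We prove what we need.

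\begin{pro}\label{pgrowth}
Let $\ell\geq0$, and let $g,b>1$ be such that $G>g$ on $(1,b]$. There is an integer $d=d(b,g,\ell)$ with the following property. If $0<S_1<\dots<S_k$ and
\begin{equation}\label{rec}
S_{i+\ell}\leq g\,(S_i-S_{i-1}),\qquad 2\leq i\leq k-\ell,
\end{equation}
then $S_i\geq bS_{i-1}$ for $2\leq i\leq k-d$.
\end{pro}

\begin{proof}
The continuous function $y^\ell/g-(1-1/y)$ is positive on $[1,b]$. Let $\delta>0$ be its minimum there. Put $w_i=1-S_{i-1}/S_i$ and $\omega_j=(j\delta)\wedge(1-1/b)$. We claim that $w_i\geq\omega_j$ for $2\leq i\leq k-j\ell$.

This is clear for $j=0$. Assume it for $j$, and let $y=1/(1-\omega_j)\in[1,b]$. For $2\leq i\leq k-(j+1)\ell$ we then have $S_{i+\ell}\geq y^\ell S_i$, and (\ref{rec}) gives
\[
w_i\geq y^\ell/g\geq\omega_j+\delta\geq\omega_{j+1}.
\]
The claim follows, and we can take $d=\ell\lceil1/\delta\rceil$.
\end{proof}

\begin{pro}\label{pgamma}
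Let $\ell\geq1$.
\begin{itemize}
\item[(i)] $\gamma(\kappa,\ell)$ is nondecreasing in $\kappa$, is smaller than $c_\ell$, and tends to $c_\ell$ as $\kappa\to\infty$.
\item[(ii)] $1/\gamma(\kappa,\ell)$ is the least positive zero of $I_\kappa$, where $I_m(u)=1$ for $m\leq0$ and $I_m(u)=I_{m-1}(u)-uI_{m-1-\ell}(u)$ for $m\geq1$.
\item[(iii)] $\gamma(\kappa,1)=4\cos^2\left(\pi/(\kappa+2)\right)$.
\end{itemize}
\end{pro}

\begin{proof}
The matrix for $\kappa$ is a principal submatrix of the one for $\kappa+1$, which gives monotonicity. By (\ref{geom}) with $b=1+1/\ell$, the positive vector $v=(b,\dots,b^\kappa)$ satisfies $Mv<c_\ell v$ in every coordinate. Hence $\gamma(\kappa,\ell)<c_\ell$.

Suppose that $\gamma(\kappa,\ell)\leq g$ for all $\kappa$, where $1<g<c_\ell$. By (\ref{perron}), the sums $S_i=a_1+\dots+a_i$ satisfy (\ref{rec}) with $k=\kappa$. Proposition \ref{pgrowth} with $b=2g$ gives $S_3\geq2gS_2$ for large $\kappa$, whereas (\ref{rec}) gives $S_3\leq S_{2+\ell}\leq gS_2$. This contradiction proves (i).

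For an arbitrary vector $a$, put $S_i=\sum_{j=1}^{i\wedge\kappa}a_j$. The equation $uMa=a$ reads $S_{i-1}=S_i-uS_{i+\ell}$ for $1\leq i\leq\kappa$. Equivalently, $S_{\kappa-m}=S_\kappa I_m(u)$ for $1\leq m\leq\kappa$. Since $S_0=0$, there is a nonzero solution exactly when $I_\kappa(u)=0$. As $\gamma(\kappa,\ell)$ is the largest positive eigenvalue of $M$, this proves (ii).

For $\ell=1$, the least positive zero exceeds $1/4$ by (i). Write $u=1/(4\cos^2\vartheta)$ with $0<\vartheta<\pi/2$. Induction on $m\geq-1$ gives
\[
I_m(u)=\frac{\sin((m+2)\vartheta)}{(2\cos\vartheta)^{m+1}\sin\vartheta},
\]
so $I_\kappa$ first vanishes at $\vartheta=\pi/(\kappa+2)$.
\end{proof}

\section{Unbounded runs of failures}\label{sruns}

The bound $c_\ell$ does not involve $\kappa$, so one may ask whether (H3) is needed at all. Geometric decay of $q_k$ is not enough: the clock $U_n=\mathbf 1_{\{V_n\leq1\}}$ has $q_k=e^{-k}$ and makes $Y_n$ bounded. The relevant decay is doubly exponential. Define
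\[
\beta_U=\liminf_{k\to\infty}\,(-\log q_k)^{1/k}.
\]
Thus $\beta_U=\beta$ when $q_k=\exp(-\beta^k)$, and $\beta_U=\infty$ under (H3). If $\beta_U>1$, then $q_k\to0$ and (\ref{Yn}) is well defined.

\begin{pro}\label{pruns}
Let $\{X_n\}$ be i.i.d., $\ell\geq0$ and $1<\beta<\infty$. Over the clocks that satisfy (H1), (H2) and $\beta_U\geq\beta$,
\[
\sup\alpha_Y=
\begin{cases}
\beta^{\ell+1}/(\beta-1),&\text{if }\ \ell\beta\leq\ell+1,\\
(\ell+1)^{\ell+1}/\ell^\ell,&\text{if }\ \ell\beta>\ell+1.
\end{cases}
\]
\end{pro}

\begin{proof}
The stated value is $\inf_{1<b<\beta}G(b)$. Suppose that $\alpha_Y>G(b)$ for some $b\in(1,\beta)$. By (\ref{sandwich}) there is $\delta>0$ such that $r(t)\leq e^{-(G(b)+\delta)t}$ for large $t$. Fix $s$ so large that this holds for $t\geq s$ and that $\sum_{i\geq1}\exp(-\delta sb^i)\leq1/2$. Apply (\ref{levels}) with $t_i=sb^i$. By (\ref{geom}), the sum over $i$ there is at most $1/2$. Hence
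\[
q_k\geq\frac12\exp\left(-\frac{s\,b^{k+1}}{b-1}\right),\qquad k\geq1,
\]
so $\beta_U\leq b<\beta$. This proves the upper bound.

If $\ell\beta>\ell+1$, sharpness follows from Propositions \ref{pmain} (ii) and \ref{pgamma} (i). Assume now that $\ell\beta\leq\ell+1$, and put $g=G(\beta)$. Fix $\eta\in(0,1)$ and let $c=-\eta^{-1}\log(1-\eta)$, so that $E(e^{\eta(V_0-c)})=1$. Define
\[
T_n=\sup_{m\leq n}\sum_{j=m}^n(V_j-c).
\]
The maximal inequality for nonnegative martingales gives $P(T_n>s)\leq e^{-\eta s}$. Set
\[
U_n=1\quad\text{if and only if}\quad V_n-c\leq1\vee(T_{n+\ell}/g).
\]
This clock satisfies (H1) and (H2), and $r(t)\leq e^{-\eta g(t-c)}$ for $t>c+1$.

On $\{U_1=\dots=U_k=0\}$, the sums $S_i=\sum_{j=1}^i(V_j-c)$ satisfy $1<S_1<\dots<S_k$. They also satisfy (\ref{rec}), because $S_{i+\ell}\leq T_{i+\ell}<g(V_i-c)$. For any $b\in(1,\beta)$ we have $G>g$ on $(1,b]$. Proposition \ref{pgrowth} then shows that $T_k\geq S_k>b^{k-d-1}$ on this event, provided $k>d$. Hence
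\[
q_k\leq\exp(-\eta b^{k-d-1}),\qquad k>d.
\]
Letting $b\uparrow\beta$ gives $\beta_U\geq\beta$. Taking $k=\lceil t\rceil$ in (\ref{sandwich}) gives $\alpha_Y\geq\eta g$, and $\eta$ can be arbitrarily close to one.
\end{proof}

For $\ell\geq1$ the critical rate is therefore $\beta=1+1/\ell$. With $\ell=1$, for instance, the condition $\beta_U\geq2$ still forces $\alpha_Y\leq4$, and no smaller number can replace $2$.

\section{Gaussian dependence}\label{sgauss}

Dependence in the base sequence can protect its tail. The ARMAX sequence $X_n=\phi X_{n-1}\vee(1-\phi)Z_n$ used in \cite{FF}, with $0<\phi<1$, satisfies $Y_n\geq\phi^{\kappa-1}X_{n-\kappa+1}$ under (H3). So $\alpha_Y=1$ for every look-ahead. On the other hand, dependence helps the clock to predict high values. For Gaussian dependence we can compute the net effect.

Let $\{\xi_n\}$ be a stationary Gaussian sequence with mean zero, variance one and spectral density $f$, normalized by $E(\xi_0\xi_n)=\frac1{2\pi}\int_{-\pi}^\pi e^{in\omega}f(\omega)\,d\omega$. Throughout this section,
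\begin{equation}\label{gaussX}
X_n=-1/\log\Phi(\xi_n),
\end{equation}
where $\Phi$ is the standard normal distribution function. By (\ref{sandwich}), under (H3),
\begin{equation}\label{alphagauss}
\alpha_Y=\liminf_{y\to\infty}\frac{-2\log P(U_0=1,\ \xi_0>y)}{y^2}.
\end{equation}

Let $H$ be the closed real linear span of $\{\xi_n\}$ in $L^2(P)$. Let $H_n$ be the closed span of $\{\xi_j\}_{j\leq n}$, and let $\Pi_n$ be the orthogonal projection onto $H_n$. Define
\begin{equation}\label{Gamma}
\Gamma(\kappa,\ell)=\inf\left\{\bigvee_{i=1}^\kappa\frac{\|\Pi_{i+\ell}h\|^2}{\langle h,\xi_i\rangle^2}\ :\ h\in H,\ \langle h,\xi_i\rangle>0\text{ for }1\leq i\leq\kappa\right\}.
\end{equation}
Because there is a spectral density, $\xi_1,\dots,\xi_\kappa$ are linearly independent, so $\Gamma(\kappa,\ell)<\infty$. It is nondecreasing in $\kappa$, and it is at least one by the Cauchy--Schwarz inequality.

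\begin{pro}\label{pgauss}
For the base sequence (\ref{gaussX}), $\kappa\geq2$ and $\ell\geq0$, the maximum of $\alpha_Y$ over $\mathcal C(\kappa,\ell)$ is attained and equals $\Gamma(\kappa,\ell)$.
\end{pro}

\begin{proof}
For the bound we use a Cameron--Martin shift. Take a clock in $\mathcal C(\kappa,\ell)$ and $h$ as in (\ref{Gamma}). Write $m_i=\langle h,\xi_i\rangle$ and $h_i=\Pi_{i+\ell}h$. For $s>0$, let $Q$ have density $\exp(sh-s^2\|h\|^2/2)$ with respect to $P$. Under $Q$, each $\zeta\in H$ is normal with mean $s\langle h,\zeta\rangle$ and variance $\|\zeta\|^2$. So there is a constant $C$, not depending on $s$, such that each event
\[
D_i=\{\xi_i>sm_i-C,\ h_i<s\|h_i\|^2+C\},\qquad 1\leq i\leq\kappa,
\]
has $Q(D_i)\geq1-1/(2\kappa)$.

By (H3), $Q(U_i=1)\geq1/\kappa$ for some $i=i(s)\in\{1,\dots,\kappa\}$. The event $D_i\cap\{U_i=1\}$ belongs to $\mathcal F_{i+\ell}$. Since $h-h_i$ is independent of $\mathcal F_{i+\ell}$, the density of $Q$ on this $\sigma$-algebra is $\exp(sh_i-s^2\|h_i\|^2/2)$. Therefore
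\[
\frac1{2\kappa}\leq Q(D_i\cap\{U_i=1\})\leq e^{s^2\|h_i\|^2/2+Cs}\,P(U_0=1,\ \xi_0>sm_i-C).
\]
Some value of $i$ occurs for arbitrarily large $s$. For that value, (\ref{alphagauss}) gives $\alpha_Y\leq\|h_i\|^2/m_i^2$. Taking the infimum over $h$, we get $\alpha_Y\leq\Gamma(\kappa,\ell)$.

We now construct a clock that attains the bound. Write $\Gamma=\Gamma(\kappa,\ell)$, and let $L$ be the finite-dimensional span of $\{\Pi_{j+\ell}\xi_i:\ 1\leq i,j\leq\kappa\}$. It contains $\xi_1,\dots,\xi_\kappa$. Since $\Pi_m\Pi_n=\Pi_{m\wedge n}$, it is invariant under $\Pi_{1+\ell},\dots,\Pi_{\kappa+\ell}$. The spaces $L_i=L\cap H_{i+\ell}$ increase to $L_\kappa=L$, and $\Pi_{i+\ell}$ acts on $L$ as the orthogonal projection onto $L_i$.

Choose an orthonormal basis $\zeta_1,\dots,\zeta_d$ of $L$ whose first $d_i$ elements span $L_i$. Applying (\ref{Gamma}) to $h=\sum_ja_j\zeta_j$, we see that for every $a\in\mathbb R^d$ there is $i\in\{1,\dots,\kappa\}$ with
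\[
\Gamma\Bigg(0\vee\sum_{j=1}^d a_j\langle\zeta_j,\xi_i\rangle\Bigg)^2\leq\sum_{j=1}^{d_i}a_j^2.
\]
Take for $a$ the realized value of $(\zeta_1,\dots,\zeta_d)$. Since $\xi_i=\sum_j\langle\zeta_j,\xi_i\rangle\zeta_j$, almost surely at least one of the events
\[
A_i=\left\{\Gamma\,(0\vee\xi_i)^2\leq\zeta_1^2+\dots+\zeta_{d_i}^2\right\},\qquad 1\leq i\leq\kappa,
\]
occurs. Each $A_i$ is determined by $\{X_j\}_{j\leq i+\ell}$.

Let $A_{n,i}$ be $A_i$ shifted in time by $n-i$, and let $U_n$ be the indicator of $\bigcup_{i=1}^\kappa A_{n,i}$. Then (H1) and (H2) hold. So does (H3), because $U_i=1$ on $A_i$. Finally, for $y>0$,
\[
P(U_0=1,\ \xi_0>y)\leq\kappa\,P(\chi^2_d>\Gamma y^2)=\exp\left(-\Gamma y^2/2+o(y^2)\right)
\]
as $y\to\infty$. Hence $\alpha_Y\geq\Gamma$.
\end{proof}

The limit of (\ref{Gamma}) in $\kappa$ can be read from the spectral density. For $0\leq z<1$, put
\[
\Psi(z)=\exp\left(\frac1{2\pi}\int_{-\pi}^\pi\frac{1-z^2}{1-2z\cos\omega+z^2}\,\log f(\omega)\,d\omega\right),
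\]
which is zero when $\log f$ is not integrable. We use the Kolmogorov--Szeg\H{o} theorem in the following form (Doob, \cite{Doob} 1953, Chapter XII). If $\log f$ is not integrable, then $H_n=H$ for all $n$. If it is integrable, then $\xi_n=\sum_{j\geq0}\psi_j\varepsilon_{n-j}$, where the normalized innovations $\{\varepsilon_j\}_{j\leq n}$ form an orthonormal basis of $H_n$, and $\psi(z)=\sum_{j\geq0}\psi_jz^j$ equals $\sqrt{\Psi(z)}$ on $[0,1)$.

\begin{pro}\label{pszego}
For the base sequence (\ref{gaussX}) and $\ell\geq0$, with the convention $0^0=1$,
\begin{equation}\label{szego}
\lim_{\kappa\to\infty}\Gamma(\kappa,\ell)=\left(\sup_{0\leq z<1}z^{2\ell}(1-z^2)\,\Psi(z)\right)^{-1}.
\end{equation}
In particular, $\alpha_Y$ is bounded over $\bigcup_\kappa\mathcal C(\kappa,\ell)$ if and only if $\log f$ is integrable.
\end{pro}

\begin{proof}
For the inequality $\leq$ we may assume that $\log f$ is integrable. Given $0<z<1$, take $h=\sum_{j\leq\kappa+\ell}z^{-j}\varepsilon_j$. For $1\leq i\leq\kappa$,
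\[
\langle h,\xi_i\rangle=z^{-i}\psi(z)>0,\qquad\|\Pi_{i+\ell}h\|^2=\frac{z^{-2(i+\ell)}}{1-z^2}.
\]
Thus $1/\Gamma(\kappa,\ell)\geq z^{2\ell}(1-z^2)\Psi(z)$, and this extends to $z=0$ by continuity.

For the reverse inequality we show that geometric choices of $h$ suffice. This is analogous to the optimality of exponential strategies in search problems \cite{Gal}, and our argument is the usual fixed point proof of Perron--Frobenius theorems for cones.

Let $\Lambda$ be the unitary shift on $H$, given by $\Lambda\xi_n=\xi_{n+1}$, and consider the contraction $B=\Pi_\ell\Lambda$ of $H_\ell$. For $g>1$ define
\[
K_\kappa(g)=\left\{v\in H_\ell:\ \langle v,\xi_0\rangle=1,\ \ \|B^jv\|\leq\sqrt g\,\langle B^jv,\xi_0\rangle\ \text{ for }0\leq j<\kappa\right\}.
\]
These sets are closed, convex and bounded, hence weakly compact, and they decrease with $\kappa$. From $\Lambda\Pi_n=\Pi_{n+1}\Lambda$ we get, for $v=\Pi_\ell\Lambda^{-\kappa}h$ and $1\leq i\leq\kappa$,
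\[
B^{\kappa-i}v=\Lambda^{-i}\Pi_{i+\ell}h,\qquad\langle B^{\kappa-i}v,\xi_0\rangle=\langle h,\xi_i\rangle.
\]
Normalizing $h$ by $\langle h,\xi_\kappa\rangle=1$, we see that $K_\kappa(g)\neq\emptyset$ whenever $g>\Gamma(\kappa,\ell)$.

There is nothing to prove if the limit in (\ref{szego}) is infinite. Otherwise, let $g$ exceed it. Then $K=\bigcap_\kappa K_\kappa(g)$ is nonempty, convex and weakly compact. On $K$ we have $\langle Bv,\xi_0\rangle\geq0$, so the map
\[
v\longmapsto\frac{v+Bv}{1+\langle Bv,\xi_0\rangle}
\]
is weakly continuous. It sends $K$ into itself, by the triangle inequality. By the Schauder--Tychonoff theorem it has a fixed point $v$. Then $Bv=zv$ with $z=\langle Bv,\xi_0\rangle\geq0$, and $z\leq1$ because $B$ is a contraction.

If $z=1$, then $\|\Pi_\ell\Lambda v\|=\|\Lambda v\|$, so $\Lambda v=Bv=v$ and $\langle v,\xi_n\rangle=1$ for all $n$. This is impossible, since $\xi_n\to0$ weakly by the Riemann--Lebesgue lemma. Hence $z<1$. In particular $B$ is not an isometry, so $H_\ell\neq H$ and $\log f$ is integrable.

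Now $B\varepsilon_\ell=0$ and $B\varepsilon_j=\varepsilon_{j+1}$ for $j<\ell$. The equation $Bv=zv$ therefore forces $v=a\sum_{j\geq0}z^j\varepsilon_{\ell-j}$ for some real $a$. Since $v\in K$,
\[
1=\langle v,\xi_0\rangle=az^\ell\psi(z),\qquad\frac{a^2}{1-z^2}=\|v\|^2\leq g.
\]
Thus $z^{2\ell}(1-z^2)\Psi(z)\geq1/g$. Letting $g$ decrease to the limit proves (\ref{szego}).
\end{proof}

For $f\equiv1$ and $\ell\geq1$, formula (\ref{szego}) returns $c_\ell$. We can also say exactly when every clock preserves the tail index.

\begin{pro}\label{prigid}
Consider the base sequence (\ref{gaussX}), and fix $\kappa\geq2$ and $\ell\geq0$. Every clock in $\mathcal C(\kappa,\ell)$ has $\alpha_Y=1$ if and only if $\ell=0$ and $E(\xi_0\xi_n)=\rho^{|n|}$ for all $n$ and some $\rho\in[0,1)$.
\end{pro}

\begin{proof}
For this covariance, $\Psi(z)=(1-\rho^2)/(1-\rho z)^2$. Taking $z=\rho$ in (\ref{szego}) gives $\Gamma(\kappa,0)=1$.

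Conversely, suppose that $\Gamma(\kappa,\ell)=1$. For each $g>1$ there is $v_g\in K_2(g)$, and
\[
\|v_g-\xi_0\|^2=\|v_g\|^2-1\leq g-1.
\]
Letting $g\downarrow1$ in the constraint with $j=1$ gives $\|B\xi_0\|\leq\langle B\xi_0,\xi_0\rangle$. By the equality case of the Cauchy--Schwarz inequality, $\Pi_\ell\xi_1=B\xi_0=\rho\xi_0$ for some $\rho\in[0,1]$. As $\xi_0$ and $\xi_1$ are linearly independent, $\ell=0$ and $\rho<1$. The relation $\Pi_0\xi_1=\rho\xi_0$ gives the stated covariance.
\end{proof}

\begin{ex}
Take $\ell=0$. For the covariance $\rho^{|n|}$ with $-1<\rho<0$, the supremum in (\ref{szego}) is attained at $z=0$, and the limit is $1/(1-\rho^2)$. For the moving average $\xi_n=(\varepsilon_n+\varepsilon_{n-1})/\sqrt2$ we have $\Psi(z)=(1+z)^2/2$. The supremum is attained at $z=1/2$, and the limit is $32/27$. So a clock that sees nothing of the future can raise the tail index even under positive dependence.
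\end{ex}

\section{The extremal index and tail dependence}\label{sei}

We return to an i.i.d.\ base sequence. The levels must now be normalized for $\{Y_n\}$ itself, whose marginal distribution is continuous. We say that $\{Y_n\}$ has extremal index $\theta_Y\in[0,1]$ if, for every $\tau>0$,
\[
nP(Y_0>u_n)\to\tau\quad\text{implies}\quad P\Bigg(\bigvee_{i=1}^nY_i\leq u_n\Bigg)\to e^{-\theta_Y\tau}
\]
(Leadbetter \emph{et al.}, \cite{LLR} 1983). As in \cite{FF}, we write $\lambda(Y_{n+m}|Y_n)=\lim_{x\to\infty}P(Y_{n+m}>x\,|\,Y_n>x)$.

For an independent strong-mixing clock satisfying (H3), $\bigvee_{i=1}^nY_i$ is the maximum of $1+U_2+\dots+U_n$ independent Fr\'echet variables. The ergodic theorem then gives $\theta_Y=P(U_1=1)\geq1/\kappa$. (Proposition 3.4 of the arXiv version of \cite{FF} has $P(U_1=U_2=1)$ here. We do not use that formula.) The lower bound survives for $\ell=0$.

\begin{pro}\label{ptheta}
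Let $\{X_n\}$ be i.i.d.\ and let the clock be in $\mathcal C(\kappa,0)$. If $\{Y_n\}$ has an extremal index, then $\theta_Y\geq1/\kappa$.
\end{pro}

\begin{proof}
Let $nP(Y_0>u_n)\to\tau$. Put $D_i=\{U_i=1,\ X_i>u_n\}$ and $p_n=P(D_1)$. By (\ref{sandwich}), $\tau/\kappa-o(1)\leq np_n\leq\tau+o(1)$. By (\ref{lzero}), $\overline F(u_n)\leq Cp_n$ for a constant $C$ that depends only on the clock. For $i<j$, the variable $X_j$ is independent of $D_i$, so $P(D_i\cap D_j)\leq Cp_n^2$. Since $Y_i>u_n$ on $D_i$, Bonferroni's inequality gives, in the limit,
\[
1-e^{-\theta_Y\tau}\geq\tau/\kappa-C\tau^2/2.
\]
Divide by $\tau$ and let $\tau\downarrow0$.
\end{proof}

With one instant of look-ahead there is no positive lower bound, even for strong-mixing clocks that never lose two consecutive values.

\begin{pro}\label{pzero}
Let $\{X_n\}$ be i.i.d. There is a clock in $\mathcal C(2,1)$ such that:
\begin{itemize}
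\item[(i)] $\{(X_n,U_n)\}$ and $\{Y_n\}$ are strong-mixing;
\item[(ii)] $P(Y_0>x)\sim\frac47x^{-7/4}$ as $x\to\infty$;
\item[(iii)] $\lambda(Y_{n+m}|Y_n)=0$ for every $m\geq1$;
\item[(iv)] $\{Y_n\}$ has extremal index $\theta_Y=0$.
\end{itemize}
\end{pro}

\begin{proof}
Let $Z_n=1/\overline F(X_n)$, so that $P(Z_n>z)=1/z$ for $z\geq1$, and let $W_j=Z_j\wedge Z_{j+1}$. Set $U_n=1$ if and only if
\begin{equation}\label{zeroclock}
Z_n\leq W_j\quad\text{for some integer $j$ with }\ n-Z_n^{5/4}\leq j\leq n.
\end{equation}
The indices $j=n-1$ and $j=n$ are always allowed, and they record every value that is not a local peak. A peak is also recorded if two consecutive values at least as high occurred recently enough. The clock is in $\mathcal C(2,1)$, and $Y_n=U_nX_n+(1-U_n)X_{n-1}$.

For $n\geq3$, define $U_n'$ by (\ref{zeroclock}) with the additional restriction $j\geq2$. Then $\{(X_n,U_n')\}_{n\geq3}$ is a function of $\{X_j\}_{j\geq2}$, so it is independent of $\{(X_n,U_n)\}_{n\leq0}$. If $U_n\neq U_n'$, then $W_{n-k}\geq Z_n\geq k^{4/5}$ for some $k\geq n-1$. For a given $k$ this has probability at most $k^{-12/5}$. Hence, for $m\geq3$,
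\[
P(U_n\neq U_n'\text{ for some }n\geq m)\leq\sum_{n\geq m}\ \sum_{k\geq n-1}k^{-12/5}=O(m^{-2/5}).
\]
The strong-mixing coefficient of $\{(X_n,U_n)\}$ at lag $m$ is at most twice this probability. Since $Y_n$ is a function of $(X_{n-1},X_n,U_n)$, (i) follows.

Next, condition on $Z_0=z$ and let $z\to\infty$. The indices $j=-1,0$ in (\ref{zeroclock}) contribute at most $2/z$ to the probability that $U_0=1$. The other events $\{W_j\geq z\}$ are asymptotically $z^{5/4}$ in number, and each has probability $z^{-2}$. The probabilities of their pairwise intersections sum to at most $z^{5/4}z^{-3}+z^{5/2}z^{-4}=O(z^{-3/2})$. By Bonferroni's inequalities, $P(U_0=1\,|\,Z_0=z)\sim z^{-3/4}$. Integrating against the density $z^{-2}$ gives
\[
P(U_0=1,\ Z_0>z)\sim\tfrac47z^{-7/4}.
\]
Moreover, $P(U_0=0,\ Y_0>x)\leq P(X_0>X_{-1}>x)=O(x^{-2})$. Since $1/\overline F(x)\sim x$, this proves (ii).

If $Y_0>x$ and $Y_m>x$, then at least two of $X_{-1},\dots,X_m$ exceed $x$. This is clear when $N_0\neq N_m$. Otherwise $m=1$ and $U_1=0$, in which case $X_1>X_0>x$. So $P(Y_0>x,\ Y_m>x)=O(x^{-2})$, and (iii) follows from (ii).

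Finally, let $nP(Y_0>u_n)\to\tau$ and put $z_n=1/\overline F(u_n)$. By (ii), $z_n\asymp n^{4/7}$. If $\bigvee_{i=1}^nY_i>u_n$, then $U_i=1$ and $Z_i>z_n$ for some $0\leq i\leq n$. By (\ref{zeroclock}), there is then an index $j$ with $W_j>z_n$ and $-W_j^{5/4}\leq j\leq n$. Separating $j\geq0$ from $j=-k<0$, we obtain
\[
P\Bigg(\bigvee_{i=1}^nY_i>u_n\Bigg)\leq\frac{n+1}{z_n^2}+\sum_{k\geq1}\left(z_n\vee k^{4/5}\right)^{-2}.
\]
The first term is $O(n^{-1/7})$, and the second tends to zero by dominated convergence. This proves (iv).
\end{proof}

For an i.i.d.\ base sequence and an independent clock, Proposition 4.1 of \cite{FF} gives $\lambda(Y_{n+1}|Y_n)=P(U_0=0)$. The clock (\ref{zeroclock}) has $P(U_0=0)>0$, by (ii). Hence this identity, like the bound $\theta_Y\geq1/\kappa$, does not extend to clocks with look-ahead one.

\end{document}
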